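\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\T}{^\top}

\begin{document}
\title{Worst-Case Decay Rates for Nonlinear Compartmental Systems Without a Common Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear nonautonomous systems with $n$ compartments and no inflow. At every time and state, the rate coefficients out of each nonempty set of compartments are assumed to sum to at least $a>0$, and those out of each single compartment to at most $a+b$. Such systems need not have a linear Lyapunov function. For $b\geq(e-1)a$ we determine their worst-case exponential decay rate exactly: it is the rate that Wiersdalen et al.\ obtained under a fixed ordering of the compartments. For $b<(e-1)a$ we determine it within a factor of $11$, and we show that no smaller threshold than $e-1$ is valid for all $n$. The Lyapunov functions are explicit and have one scalar parameter. We also extend the criterion of Wiersdalen et al.\ for linear Lyapunov functions from bounded to arbitrary sets of compartmental matrices, with at most $n^3$ scalar tests in place of a search over $n!$ orderings.
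\end{abstract}

\section{Introduction}
Road traffic, the transport of substances in the body, and Markov chains with absorption can all be described by a conserved quantity that moves between finitely many compartments and may leak out of them \cite{jacquez93}. The transfer rates usually depend on time and on the state, and often only bounds on them are known. This note asks how slowly a compartmental system can empty under such bounds.

The qualitative side of this question is well studied. A linear time-invariant system empties if and only if no set of compartments is a trap \cite{fife72}. A system that switches among finitely many compartmental matrices is asymptotically stable under arbitrary switching if and only if each of them is Hurwitz \cite{valcher16}. For the closely related consensus dynamics, exponential convergence under boundedness and uniform connectivity is proved in \cite{moreau04}. Common linear Lyapunov functions of finitely many positive systems are characterized in \cite{knorn09,fornasini10}, and \cite{valcher19} gives an algorithm for the compartmental case.

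Less is known about the rate. The closest work is that of Wiersdalen, Pereira, Lang, Szederk\'enyi, Auriol, and Kulcs\'ar \cite{wiersdalen}. They assume that the compartments can be ordered, once and for all, so that each has rate at least $a$ downstream and at most $b$ upstream. An eigenvalue problem then yields a linear Lyapunov function and a decay rate $\lambda_n(a,b)$. They also show that a bounded set of matrices has a common linear Lyapunov function only if such an ordering exists. In discrete time, Angeli and Bliman \cite{angeli08} found tight consensus rates from a similar eigenvalue problem, again under a fixed hierarchy. Obstacles to bounding the rate without a hierarchy are discussed in \cite{ofir26}.

Our main contribution is to dispense with the ordering. Section~\ref{sec:comp} introduces the systems and a family of Lyapunov functions that treat all compartments alike. In Section~\ref{sec:rate} we assume only a lower bound $a$ on every cut and an upper bound $a+b$ on the total rate out of each compartment. We show that $\lambda_n(a,b)$ is still the exact worst-case rate if $b\geq(e-1)a$. Below this threshold the worst-case rate has the order $a\exp(-n(a+b)/(ea))$. Section~\ref{sec:converse} gives a converse theorem for bounded sets of matrices. Section~\ref{sec:linear} returns to linear Lyapunov functions and removes the boundedness assumption and the search over permutations from \cite[Theorem~1]{wiersdalen}. An example and a conclusion follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}. The proofs are collected in the Appendix.

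\textit{Notation:}
Throughout, $n\geq2$, $N\coloneqq\{1,\dots,n\}$, and $N_0\coloneqq N\cup\{0\}$. Inequalities between vectors hold entrywise, $\bm1$ is the vector of ones, and $|\cdot|_1$ is the $1$-norm. Logarithms are natural and $e$ is their base.

\section{Compartmental Systems}\label{sec:comp}
For $F\in\mathbb R^{n\times n}$ and $j\in N$, put $F_{0j}\coloneqq-\sum_{i\in N}F_{ij}$. The matrix $F$ is \emph{compartmental} if $F_{ij}\geq0$ for all $j\in N$ and $i\in N_0\setminus\{j\}$. The set of these matrices is $\Cn$. We call $F_{ij}$ the \emph{rate} of the arc from $j$ to $i$, and node $0$ the \emph{environment}. For $v\in\mathbb R^n$ and $v_0\coloneqq0$ we have
\begin{equation}\label{eq:vF}
(v\T F)_j=\sum_{i\in N_0\setminus\{j\}}F_{ij}(v_i-v_j),\quad j\in N.
\end{equation}
We work in the setting of \cite{wiersdalen} and consider
\begin{equation}\label{eq:C}\tag{C}
\dot x(t)=f(t,x(t))x(t)
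\end{equation}
under the following standing assumption.

\begin{assumption}\label{A1}
The set $\X\subset[0,+\infty)^n$ contains $[0,\epsilon)^n$ for some $\epsilon>0$. The function $f$ is continuous on $D\coloneqq[0,+\infty)\times\X$ and $f(D)\subset\Cn$. For each $\xi\in\X$, system \eqref{eq:C} has a unique solution $\phi(\cdot,\xi):[0,+\infty)\to\X$ starting at $\xi$.
\end{assumption}

Linear systems $\dot x=A(t)x$ with continuous $A:[0,+\infty)\to\Cn$ are included, with $\X=[0,+\infty)^n$.

\begin{definition}
The null solution to \eqref{eq:C} is \emph{exponentially stable} with \emph{decay rate} $\lambda>0$ if, for some $\gamma>0$,
\begin{equation}\label{eq:ES}
|\phi(t,\xi)|_1\leq\gamma e^{-\lambda t}|\xi|_1,\quad t\geq0,\ \xi\in\X.
\end{equation}
\end{definition}

Let $\F\subset\Cn$ contain $f(D)$. In \cite{wiersdalen}, estimate \eqref{eq:ES} is derived from a solution to the problem
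\begin{equation}\label{eq:P}\tag{P}
\begin{cases}
\text{find $\lambda>0$ and $v\in(0,+\infty)^n$ with}\\
v\T F\leq-\lambda v\T\text{ for all }F\in\F.
\end{cases}
\end{equation}
In place of $q\mapsto v\T q$ we use, for a real parameter $K>n$,
\begin{equation}\label{eq:V}
V_K(q)\coloneqq\left(\frac{|q|_1^K}{\prod_{i\in N}(nq_i)}\right)^{\frac1{K-n}},\quad q\in(0,+\infty)^n.
\end{equation}
Put $\delta\coloneqq n/(K-n)$. Then $V_K(q)$ is the total mass $|q|_1$ times the $\delta$-th power of the ratio of the arithmetic to the geometric mean of $q$. In particular, $V_K(q)\geq|q|_1$. Its logarithm has the form of the potential functions used in interior-point methods \cite{karmarkar84,ye91}. The counterpart of \eqref{eq:P} is
\begin{equation}\label{eq:Q}\tag{Q}
\begin{cases}
\text{find $\lambda>0$ and $K>n$ with}\\
\nabla V_K(q)\T Fq\leq-\lambda V_K(q)\\
\text{for all $F\in\F$ and $q\in(0,+\infty)^n$.}
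\end{cases}
\end{equation}
Although $V_K$ is defined only in the open orthant, it controls all solutions.

\begin{proposition}\label{prop:lyap}
If $(\lambda,K)$ solves \eqref{eq:Q} and $f(D)\subset\F$, then \eqref{eq:ES} holds with $\gamma\coloneqq(1+\delta)^{1+\delta}\delta^{-\delta}$. If $K\geq3n$, then $\gamma<3$.
\end{proposition}

\section{Main Results}

\subsection{The Worst-Case Decay Rate}\label{sec:rate}
We first recall the result to be improved. The downstream and upstream rates of compartment $j$ are
\[
d_j(F)\coloneqq F_{0j}+\sum_{i>j}F_{ij},\qquad u_j(F)\coloneqq\sum_{1\leq i<j}F_{ij}.
\]
For $a,b>0$, let $g_n(a,b)\in\Cn$ have rate $a$ on each arc of the path $1\to2\to\dots\to n\to0$, rate $b$ on each arc $j\to1$ with $j>1$, and no other arcs. For an integer $r\geq1$, let $\mu=\mu_r(a,b)$ be the unique positive root of the first equation in
\begin{equation}\label{eq:mu}
\sum_{k=1}^r\mu^{-k}=\frac ab,\qquad \lambda_r(a,b)\coloneqq b\mu^{-r}.
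\end{equation}
Then $g_n(a,b)$ has a positive left eigenvector $w$ with eigenvalue $-\lambda_n(a,b)$; see Lemma~\ref{lem:mu}.

Theorem~1 of \cite{wiersdalen} has two parts. First, $(\lambda_n(a,b),w)$ solves \eqref{eq:P} if
\begin{equation}\label{eq:old}
d_j(F)\geq a,\quad u_j(F)\leq b,\qquad j\in N,\ F\in\F.
\end{equation}
Second, if $\F$ is bounded and \eqref{eq:P} is solvable, then it is solved by such a pair after one relabeling of the compartments.

We replace \eqref{eq:old} by a condition that does not depend on the labels.

\begin{definition}
The \emph{minimum cut} of $F\in\Cn$ is
\[
\kappa(F)\coloneqq\min_{\emptyset\neq S\subset N}\ \sum_{j\in S}\ \sum_{i\in N_0\setminus S}F_{ij},
\]
where $S=N$ is allowed. For $a>0$ and $b\geq0$, let
\[
\Kn(a,b)\coloneqq\{F\in\Cn:\kappa(F)\geq a,\ \max_j|F_{jj}|\leq a+b\}.
\]
The \emph{worst-case rate} $\Lambda_n(a,b)$ is the supremum of all $\lambda$ that are decay rates of every system \eqref{eq:C} with $f(D)\subset\Kn(a,b)$.
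\end{definition}

The number $\kappa(F)$ is obtained from $n$ maximum-flow computations. The set $\Kn(a,b)$ is compact, convex, and invariant under relabeling. Looking at the largest index in $S$ shows that
\begin{equation}\label{eq:kd}
\kappa(F)\geq\min_jd_j(F).
\end{equation}
Hence $\Kn(a,b)$ contains $g_n(a,b)$, all its relabelings, and all their convex combinations.

\begin{remark}\label{rem:nolinear}
If $(\lambda,v)$ solves \eqref{eq:P} and $v_j$ is a smallest entry of $v$, then \eqref{eq:vF} gives $F_{0j}\geq\lambda$ for all $F\in\F$. A linear Lyapunov function therefore requires one compartment that always leaks. In particular, \eqref{eq:P} has no solution for $\F=\Kn(a,b)$.
\end{remark}

\begin{theorem}\label{thm:rate}
Let $a>0$, $b\geq0$, $\F\coloneqq\Kn(a,b)$, and $\theta\coloneqq(a+b)/(ea)$.

i) If $b\geq(e-1)a$, then
\[
\Lambda_n(a,b)=\lambda_n(a,b).
\]
Problem \eqref{eq:Q} is solved by $\lambda\coloneqq\lambda_n(a,b)$ and $K\coloneqq\mu+\mu^2+\dots+\mu^n$, where $\mu\coloneqq\mu_n(a,b)$.

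ii) If $b<(e-1)a$, then
\begin{equation}\label{eq:sub}
a\theta\,e^{-n\theta}\leq\Lambda_n(a,b)\leq ae^{1+\theta}e^{-n\theta},
\end{equation}
and the two bounds differ by a factor less than $11$. Problem \eqref{eq:Q} is solved by $\lambda\coloneqq a\theta e^{-n\theta}$ and $K\coloneqq e^{n\theta+1}/\theta$.

iii) For fixed $0<b<(e-1)a$, the ratio $\Lambda_n(a,b)/\lambda_n(a,b)$ tends to zero exponentially as $n\to+\infty$.

In cases i) and ii), every system \eqref{eq:C} with $f(D)\subset\Kn(a,b)$ satisfies \eqref{eq:ES} with the stated $\lambda$ and with $\gamma=3$.
\end{theorem}

By i), when $b\geq(e-1)a$, no dependence of the network on time or state gives a smaller decay rate than the constant matrix $g_n(a,b)$. By iii), $e-1$ is the smallest threshold for which this holds in every dimension.

Below the threshold, one may ask whether another constant matrix takes the place of $g_n(a,b)$. For large $n$ the answer is no, except possibly at one value of $b/a$.

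\begin{proposition}\label{prop:frozen}
Let $0\leq b<(e-1)a$ and $\theta\neq1/2$. There is $\theta'<\theta$, depending only on $\theta$, such that for all $n\geq2$ and $F\in\Kn(a,b)$ the system $\dot x=Fx$ has the decay rate $\frac{a+b}{n}e^{-n\theta'}$.
\end{proposition}

For these parameters, \eqref{eq:sub} shows that the eigenvalues of the matrices in $\Kn(a,b)$ overestimate the worst-case rate by a factor exponential in $n$.

\subsection{A Converse Theorem}\label{sec:converse}
For bounded sets of matrices, the family \eqref{eq:V} detects uniform exponential stability whenever it holds.

\begin{theorem}\label{thm:converse}
For a nonempty bounded set $\F\subset\Cn$, the following are equivalent:
\begin{enumerate}
\item there are $\gamma,\lambda>0$ such that \eqref{eq:ES} holds for every system \eqref{eq:C} with $f(D)\subset\F$;
\item $\inf_{F\in\F}\kappa(F)>0$;
\item $\F\subset\Kn(a,b)$ for some $a>0$ and $b\geq0$;
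\item problem \eqref{eq:Q} has a solution.
\end{enumerate}
\end{theorem}

\begin{remark}
The equivalence of 1) and 2) is in the spirit of \cite{valcher16,moreau04}; the new part is the explicit certificate in 4). It exists for every bounded set for which \eqref{eq:P} is solvable and, by Remark~\ref{rem:nolinear}, for other sets as well. Boundedness cannot be omitted: $\kappa(g_n(1,b))\geq1$ for all $b>0$, while \eqref{eq:mu} gives $\lambda_n(1,b)\leq b^{1-n}$.
\end{remark}

\subsection{Linear Lyapunov Functions for Unbounded Sets}\label{sec:linear}
Condition \eqref{eq:old} allows arbitrarily large downstream rates, which $\Kn(a,b)$ does not. We therefore complement Theorem~\ref{thm:rate} by solving \eqref{eq:P} for arbitrary $\F$. Orderings are not enough for this purpose. For the matrices
\[
\begin{bmatrix}-1-c&c\\c&-1-c\end{bmatrix},\quad c\geq0,
\]
problem \eqref{eq:P} is solvable, but only with $v_1=v_2$, whereas the entries of $w$ are distinct. We allow ties by grouping compartments into layers, as is done for consensus in \cite{angeli08}.

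\begin{definition}
A \emph{layering} with $r$ layers is a surjection $\ell:N\to\{1,\dots,r\}$, extended by $\ell(0)\coloneqq r+1$. With $i$ ranging over $N_0$, put
\[
d_j^\ell(F)\coloneqq\sum_{\ell(i)>\ell(j)}F_{ij},\qquad
u_j^\ell(F)\coloneqq\sum_{\ell(i)<\ell(j)}F_{ij}.
\]
\end{definition}

The following procedure builds a layering from the environment upward. Given $B\subsetneq N_0$ with $0\in B$, let $\beta_j(F)\coloneqq\sum_{i\in B}F_{ij}$ for $j\in N\setminus B$, and form a directed graph on $N\setminus B$ by two kinds of tests:
\begin{itemize}
\item mark $j$ if $\inf_{F\in\F}\beta_j(F)=0$;
\item draw an arc from $j$ to $i\neq j$ if there is no constant $c$ with $F_{ij}\leq c\beta_j(F)$ for all $F\in\F$.
\end{itemize}
Let $R(B)$ be the set of unmarked nodes from which no marked node can be reached. Starting with $B=\{0\}$, replace $B$ by $B\cup R(B)$ until $B=N_0$ or $R(B)=\emptyset$. There are at most $n$ rounds, and so at most $n^3$ tests.

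\begin{theorem}\label{thm:linear}
Let $\F\subset\Cn$ be nonempty, bounded or not.

i) Suppose that $a,b>0$ and a layering $\ell$ with $r$ layers satisfy
\begin{equation}\label{eq:layer}
d_j^\ell(F)\geq a,\quad u_j^\ell(F)\leq\frac ba\,d_j^\ell(F),\qquad j\in N,\ F\in\F.
\end{equation}
Then \eqref{eq:P} is solved by $\lambda\coloneqq\lambda_r(a,b)$ and $v_j\coloneqq\sum_{k=1}^{r+1-\ell(j)}\mu_r(a,b)^{-k}$.

ii) Problem \eqref{eq:P} has a solution if and only if \eqref{eq:layer} holds for some $a,b>0$ and some layering $\ell$.

iii) This is the case if and only if the procedure ends with $B=N_0$. The sets $R(B)$, taken in reverse order, are then the layers of such an $\ell$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:linear} contains \cite[Theorem~1]{wiersdalen}. Indeed, \eqref{eq:old} implies \eqref{eq:layer} for $\ell(j)=j$. If $\F$ is bounded, then splitting the layers into single compartments does not decrease the downstream rates and leaves the upstream rates bounded, which gives \eqref{eq:old} for some $b$ after relabeling. For finite $\F$, a recursive test based on column sums was given earlier in \cite{valcher19}. The tests of the second kind are what handle unbounded sets.
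\end{remark}

\section{Numerical Example}\label{sec:example}
Let $\X\coloneqq\{q\in[0,+\infty)^3:|q|_1\leq1\}$. With $s\coloneqq|q|_1$ and $\alpha\coloneqq1/(1+s)$, the example of \cite{wiersdalen} has the matrix
\[
M(q)\coloneqq\begin{bmatrix}-\alpha&s&0\\0&-\alpha-s&s\\\alpha&\alpha&-\alpha-s\end{bmatrix},
\]
and the estimate reported there is $|x(t)|_1\leq1.45e^{-0.04t}|\xi|_1$. Let $J$ be the permutation matrix that exchanges compartments $1$ and $3$, and let the network alternate with its mirror image:
\[
f(t,q)\coloneqq\cos^2(t)M(q)+\sin^2(t)JM(q)J.
\]
The function $f$ is Lipschitz in $q$ and $\X$ is forward invariant, so Assumption~\ref{A1} holds. Only compartment $3$ leaks at $t=0$, and only compartment $1$ leaks at $t=\pi/2$. By Remark~\ref{rem:nolinear}, problem \eqref{eq:P} has no solution for $f(D)$.

On $\X$ we have $d_j(M(q))=\alpha\geq1/2$ and $\alpha+s\leq3/2$. By \eqref{eq:kd} and convexity, $f(D)\subset\mathcal K_3(1/2,1)$. Since $b/a=2>e-1$, part i) of Theorem~\ref{thm:rate} applies, with
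\[
\mu\approx2.920,\quad\lambda\approx0.0402,\quad K\approx36.3,\quad\delta\approx0.090.
\]
Proposition~\ref{prop:lyap} gives
\[
|x(t)|_1\leq1.37e^{-0.04t}|\xi|_1,\quad t\geq0,\ \xi\in\X.
\]
The guaranteed rate is the same as for the fixed network, and the constant is smaller.

\section{Conclusion}\label{sec:conclusion}
A lower bound $a$ on the cuts and an upper bound $a+b$ on the total rate out of each compartment guarantee an explicit decay rate, however the network changes. This rate is optimal for $b\geq(e-1)a$ and within a factor of $11$ of optimal otherwise. The exact value in the latter range is not determined here. For bounded sets of compartmental matrices, the underlying Lyapunov functions characterize uniform exponential stability. For arbitrary sets, the existence of a linear Lyapunov function is characterized by layerings, which can be found without enumeration.

\appendix
\subsection{Notation}
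\begin{center}
\begin{tabular}{ll}
Symbol & Meaning\\ \hline
$m$ & $a+b$\\
$\theta$ & $m/(ea)$\\
$\kappa(F)$ & minimum cut of $F$\\
$\Kn(a,b)$ & $F\in\Cn$ with $\kappa(F)\geq a$, $|F_{jj}|\leq m$\\
$\Lambda_n(a,b)$ & worst-case rate over $\Kn(a,b)$\\
$\mu_r$, $\lambda_r$ & defined in \eqref{eq:mu}\\
$V_K$, $\delta$ & function \eqref{eq:V}, and $n/(K-n)$
\end{tabular}
\end{center}
We repeatedly use the inequality $y\geq e\log y$ for $y>0$. We also use the standard fact that $\dot x=A(t)x$ has nonnegative transition matrices when $A(t)\in\Cn$.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:mu}
Let $a,b>0$, $r\geq1$, $\mu\coloneqq\mu_r(a,b)$, and $\lambda\coloneqq\lambda_r(a,b)$. Put $w_k\coloneqq\sum_{i=1}^{r+1-k}\mu^{-i}$, so that $w_1>\dots>w_r>w_{r+1}=0$.
\begin{enumerate}
\item We have $\lambda=m-a\mu$ and, for $k=1,\dots,r$,
\begin{equation}\label{eq:w}
b(w_1-w_k)-a(w_k-w_{k+1})=-\lambda w_k.
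\end{equation}
For $r=n$ this means $w\T g_n(a,b)=-\lambda w\T$.
\item If $r\geq2$ and $b\geq(e-1)a$, then $\mu\geq(1+1/r)^r\geq9/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Multiplying the first equation in \eqref{eq:mu} by $b(\mu-1)$ gives $b-\lambda=a\mu-a$. Since $bw_1=a$ and $1+w_{k+1}=\mu w_k$, the left side of \eqref{eq:w} equals $(a\mu-m)w_k$. The last claim follows from \eqref{eq:vF}.

2) Let $\nu\coloneqq(1+1/r)^r\in[9/4,e)$. The sum in \eqref{eq:mu} decreases in $\mu$, so it suffices to show $\sum_{k=1}^r\nu^{-k}\geq1/(e-1)$. For $r=2$ the sum is $52/81>1/(e-1)$. For $r\geq3$,
\[
\log\nu\leq1-\frac1{2r}+\frac1{3r^2}\leq1-\frac1{3r},
\]
so $\nu^{-1}\geq e^{-1}+1/(3er)$. Using $\nu^{-k}\geq e^{-k}$ for $k\geq2$, we get
\[
\sum_{k=1}^r\nu^{-k}\geq\frac{1-e^{-r}}{e-1}+\frac1{3er}\geq\frac1{e-1},
\]
because $3r\leq(e-1)e^{r-1}$ for $r\geq3$.
\end{proof}

The next lemma reduces the derivative of $V_K$ to a sum along one path.

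\begin{lemma}\label{lem:path}
Let $F\in\Kn(a,b)$, $K>n$, $q\in(0,+\infty)^n$, and
\[
\Sigma\coloneqq-(K-n)\frac{\nabla V_K(q)\T Fq}{V_K(q)}.
\]
There are $L\in N$, $s>0$, and $p_1,\dots,p_{L+1}\in(0,1]$ with $p_1=1$, $p_{L+1}=s/K$, and $p_1+\dots+p_L\leq s$ such that
\begin{equation}\label{eq:path}
\Sigma+nm\geq ms+a\sum_{k=1}^L\Big(\frac{p_k}{p_{k+1}}-p_k\Big).
\end{equation}
\end{lemma}
\begin{proof}
Scaling $q$ does not change $\Sigma$, so assume $\max_jq_j=q_{j_1}=1$. Put $s\coloneqq|q|_1\leq n$ and $q_0\coloneqq s/K<1$. Differentiating $\log V_K$ gives
\[
\Sigma=-\frac Ks\bm1\T Fq+\sum_{i\in N}\frac{(Fq)_i}{q_i}
=\sum_{j\in N}\sum_{i\in N_0}F_{ij}\frac{q_j}{q_i}.
\]
Let $c_{ij}\coloneqq q_j/q_i-q_j\geq0$. Since $\sum_{i\in N_0}F_{ij}=0$,
\begin{equation}\label{eq:split}
\Sigma=\sum_{j\in N}F_{jj}(1-q_j)+\sum_{j\in N}\sum_{i\in N_0\setminus\{j\}}F_{ij}c_{ij}.
\end{equation}
The first sum is at least $-m(n-s)$.

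Give the arc from $j$ to $i$ the capacity $F_{ij}$. Every cut that separates $j_1$ from $0$ has capacity at least $a$. By the max-flow min-cut theorem and the decomposition of flows into paths \cite{ford62}, there are simple paths from $j_1$ to $0$ with nonnegative weights of total $a$, such that the total weight through each arc is at most its capacity. As all $c_{ij}$ are nonnegative, the second sum in \eqref{eq:split} is at least $a\sum_{k=1}^Lc_{j_{k+1}j_k}$, where $j_1,\dots,j_L,j_{L+1}=0$ is the one among these paths with the least total cost. Put $p_k\coloneqq q_{j_k}$. The nodes $j_1,\dots,j_L$ are distinct, so $L\leq n$ and $p_1+\dots+p_L\leq s$.
\end{proof}

The last lemma is needed only for Proposition~\ref{prop:frozen}.

\begin{lemma}\label{lem:cover}
Let $0<\theta<1$ and $0<\epsilon\leq1/2$. Let $\chi(y)$ be the distance from $y$ to $\theta\mathbb Z$, and put $G(y)\coloneqq y+\epsilon\chi(y)$. Then $G$ is increasing and subadditive. If $h:[0,+\infty)\to[0,1]$ is nonincreasing, has bounded support, and satisfies
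\begin{equation}\label{eq:h}
h(0)+\int_0^\infty e^\tau h(\tau)\,d\tau\leq e\theta,
\end{equation}
then $\int_0^\infty G(h(\tau))\,d\tau\leq\theta+4\epsilon^2$.
\end{lemma}
\begin{proof}
The function $\chi$ is subadditive and $G'=1\pm\epsilon$ almost everywhere, which gives the first claim. For the second, we may assume $H\coloneqq h(0)>0$. Put $U\coloneqq G(H)\in(0,3/2]$, and let $\eta(y)$ be the length of the interval $\{\tau:h(\tau)>y\}$. By Fubini's theorem and \eqref{eq:h},
\[
\int_0^He^{\eta}\,dy\leq e\theta,\qquad
I\coloneqq\int_0^\infty G(h)\,d\tau=\int_0^HG'\eta\,dy.
\]
For $p,\nu>0$, the inequality $e^z\geq1+z$ with $z=\eta-\log(p\nu)$ gives $p\eta\leq e^\eta/\nu+p\log(p\nu)-p$. Take $p=G'(y)$ and $\nu=e\theta/U$, and integrate:
\[
I\leq U\log\frac{e\theta}U+\int_0^HG'\log G'\,dy.
\]
As a function of $U$, the first term has value $\theta$ and derivative $0$ at $U=\theta$, and second derivative at most $-2/3$ on $(0,3/2]$. So it is at most $\theta-(U-\theta)^2/3$.

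Next, $G'\log G'\leq G'(G'-1)=G'-1+\epsilon^2$, so the second term is at most $\epsilon\chi(H)+\epsilon^2$. Since $G(\theta)=\theta$ and $G'\geq1/2$, we have $\chi(H)\leq|H-\theta|\leq2|U-\theta|$. Therefore
\[
I\leq\theta-\tfrac13(U-\theta)^2+2\epsilon|U-\theta|+\epsilon^2\leq\theta+4\epsilon^2.\qedhere
\]
\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection{Proof of Proposition~\ref{prop:lyap}}
The case $\xi=0$ is trivial. Fix $\xi\in\X\setminus\{0\}$, and put $x\coloneqq\phi(\cdot,\xi)$ and $A(t)\coloneqq f(t,x(t))\in\F$. Let $y$ solve the linear problem
\[
\dot y=A(t)y,\qquad y(0)=\xi+\frac\delta n|\xi|_1\bm1.
\]
Since $x$ solves the same equation, $y(t)\geq x(t)\geq0$. Since $\dot y_i\geq A_{ii}y_i$, all entries of $y(t)$ stay positive. By \eqref{eq:Q},
\[
|x(t)|_1\leq|y(t)|_1\leq V_K(y(t))\leq e^{-\lambda t}V_K(y(0)).
\]
We have $|y(0)|_1=(1+\delta)|\xi|_1$ and $ny_i(0)\geq\delta|\xi|_1$, so $V_K(y(0))\leq\gamma|\xi|_1$. Finally, $\gamma$ increases with $\delta$. If $K\geq3n$, then $\delta\leq1/2$ and $\gamma\leq3\sqrt3/2<3$.
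\qed

\subsubsection{Proof of Theorem~\ref{thm:rate}}
In the notation of Lemma~\ref{lem:path}, the pair $(\lambda,K)$ solves \eqref{eq:Q} if $\Sigma\geq\lambda(K-n)$ for all $F$ and $q$. We verify this, together with $K\geq3n$, in both cases. Proposition~\ref{prop:lyap} then gives $\Lambda_n(a,b)\geq\lambda$ and the last assertion of the theorem.

\emph{Part i).}
By Lemma~\ref{lem:mu}, $\mu\geq9/4$. Thus $\mu+\mu^2>6$ and $\mu^k>3$ for $k\geq3$, so $K\geq3n$. By \eqref{eq:mu},
\begin{equation}\label{eq:K}
K=\frac ab\mu^{n+1}=\frac{a\mu}\lambda.
\end{equation}
Since $p_1+\dots+p_L\leq s$, inequality \eqref{eq:path} yields
\[
\frac{\Sigma+nm}a\geq\frac{bs}a+\sum_{k=1}^L\frac{p_k}{p_{k+1}}.
\]
The $L+1$ terms on the right have the product $(bs/a)(K/s)=\mu^{n+1}$. By the inequality of arithmetic and geometric means, their sum is at least $\Phi(L+1)$, where $\Phi(y)\coloneqq y\mu^{(n+1)/y}$.

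The function $\Phi$ is convex on $(0,+\infty)$. Moreover, $\Phi(n)\geq\Phi(n+1)$, because $\mu^{1/n}\geq1+1/n$ by Lemma~\ref{lem:mu}. As $L+1$ is an integer not exceeding $n+1$, it follows that $\Phi(L+1)\geq\Phi(n+1)=(n+1)\mu$. Using $m=a\mu+\lambda$ and \eqref{eq:K}, we obtain
\[
\Sigma\geq(n+1)a\mu-nm=a\mu-n\lambda=\lambda(K-n).
\]

For the upper bound, take $f\equiv g_n(a,b)$. By Lemma~\ref{lem:mu}, $w\T x(t)=e^{-\lambda t}w\T\xi$, so this system has no decay rate larger than $\lambda$.

\emph{Part ii), lower bound.}
Since $e^{n\theta}\geq en\theta$, we have $K\geq e^2n>3n$. Put $\psi(p)\coloneqq e\log(1/p+e-1)$. We claim that
\begin{equation}\label{eq:psi}
\frac p{p'}-p\geq\psi(p')-\psi(p),\quad p,p'\in(0,1].
\end{equation}
Indeed, $y\geq e\log y$ with $y=p(1/p'+e-1)$ gives
\[
\frac p{p'}-p\geq\psi(p')+e\log p-ep.
\]
By concavity of the logarithm,
\[
\psi(p)+e\log p=e\log(1+(e-1)p)\geq ep
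\]
for $p\in(0,1]$. The two inequalities imply \eqref{eq:psi}.

By \eqref{eq:psi}, the sum in \eqref{eq:path} is at least $\psi(s/K)-\psi(1)\geq e\log(K/s)-e$. Also $ms\geq ae\log(ms/a)$. Hence
\[
\Sigma\geq ae\log(K\theta)-nm=ae(n\theta+1)-aen\theta=ae.
\]
Since $ae=\lambda K$, we have $\Sigma\geq\lambda(K-n)$.

\emph{Part ii), upper bound.}
Here $1/e\leq\theta<1$. We let a path to the environment move along a ring of compartments, so that its exit recedes from the mass that travels on it. Rotating the labels of a graph is also the device used in \cite{avin08} to slow down a random walk.

Put $\sigma\coloneqq ea-m>0$ and $W\coloneqq(n-1)\theta$. At time $t$, give each compartment $j<n$ the position
\[
\tau_j(t)\coloneqq(j-\sigma t)\bmod(n-1)\in[0,n-1).
\]
These positions are spaced one unit apart, and the smallest lies in $[0,1)$. Call $j<n$ \emph{active} if $\tau_j(t)<W$ and \emph{inactive} otherwise. List the active compartments as $j_1,\dots,j_k$ by increasing position, where $k=0$ is possible. Let $A(t)\in\Cn$ have
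\begin{itemize}
\item rate $a$ on each arc of $n\to j_1\to\dots\to j_k\to0$,
\item rate $b$ from each active compartment to $n$,
\item rate $m$ from each inactive compartment to $n$,
\end{itemize}
and no other arcs. Every compartment has total rate at most $m$ and reaches $0$ along arcs of rate at least $a$. So $A(t)\in\Kn(a,b)$. The function $A$ is piecewise constant and has the period $T\coloneqq(n-1)/\sigma$.

Define $Z:[0,n-1]\to(0,1]$ by
\[
Z(\tau)\coloneqq\begin{cases}e^{\tau-W},&\tau\leq W,\\ e^{-(m/\sigma)(\tau-W)},&\tau\geq W.\end{cases}
\]
Since $m/\sigma=\theta/(1-\theta)$, we have $Z(n-1)=e^{-W}=Z(0)$. Hence the functions $z_j(t)\coloneqq Z(\tau_j(t))$, $j<n$, are continuous and piecewise smooth. Put $z_n\coloneqq0$, $z_0\coloneqq1$, and $y_j\coloneqq1-z_j\in[0,1]$. Let $x$ solve $\dot x=A(t)x$ with $x(0)=(0,\dots,0,1)$. By \eqref{eq:vF}, outside a discrete set of times, $\frac d{dt}(y\T x)=-\sum_{j\in N}E_jx_j$, where
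\[
E_j\coloneqq\dot z_j+\sum_{i\in N_0\setminus\{j\}}A_{ij}(z_i-z_j).
\]
There are three cases.
\begin{itemize}
\item If $j$ is inactive, then $E_j=mz_j-mz_j=0$.
\item If $j$ is active, its successor $i$ on the path satisfies $z_i\leq ez_j$. This is an equality if $i\neq0$, and it follows from $\tau_j+1\geq W$ if $i=0$. So $E_j\leq(-\sigma+ea-m)z_j=0$.
\item The successor $i$ of $n$ satisfies $z_i\leq e^{1-W}$. This follows from $\tau_{j_1}<1$ if $k\geq1$, and from $W<1$ if $k=0$. So $E_n\leq\bar\lambda\coloneqq ae^{1-W}$.
\end{itemize}
Consequently $\frac d{dt}(y\T x)\geq-\bar\lambda x_n\geq-\bar\lambda\,y\T x$, and
\[
|x(t)|_1\geq y(t)\T x(t)\geq e^{-\bar\lambda t},\quad t\geq0.
\]
The transition matrix of $A$ over one period therefore has spectral radius at least $e^{-\bar\lambda T}$.

To meet the continuity requirement in Assumption~\ref{A1}, let $A_\epsilon(t)\coloneqq\epsilon^{-1}\int_t^{t+\epsilon}A(t')\,dt'$. These functions are continuous and $T$-periodic, and they take values in the convex set $\Kn(a,b)$. They converge to $A$ in $L^1(0,T)$ as $\epsilon\to0$. By Gr\"onwall's inequality their transition matrices over one period converge, and hence so do the spectral radii. If $\lambda'$ is a decay rate for every $A_\epsilon$, these spectral radii are at most $e^{-\lambda'T}$, and so $\lambda'\leq\bar\lambda$. Thus $\Lambda_n(a,b)\leq\bar\lambda=ae^{1+\theta}e^{-n\theta}$.

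The ratio of the bounds in \eqref{eq:sub} is $e^{1+\theta}/\theta$. It decreases on $[1/e,1)$, so it is at most $e^{2+1/e}<11$.

\emph{Part iii).}
By Lemma~\ref{lem:mu}, $\mu_n(a,b)<m/a=e\theta$, so $\lambda_n(a,b)>b(e\theta)^{-n}$. With \eqref{eq:sub},
\[
\frac{\Lambda_n(a,b)}{\lambda_n(a,b)}\leq\frac{ae^2}b\big(\theta e^{1-\theta}\big)^n,
\]
and $\theta e^{1-\theta}<1$ because $\theta<1$.
\qed

\subsubsection{Proof of Proposition~\ref{prop:frozen}}
We use the notation of Lemma~\ref{lem:cover}. The number $1/\theta\in(1,e]$ is not an integer, so $\chi(1)>0$. Put $\epsilon\coloneqq\theta\chi(1)/8$ and
\[
\theta'\coloneqq\frac{\theta+4\epsilon^2}{G(1)}=\theta\,\frac{1+\epsilon\chi(1)/2}{1+\epsilon\chi(1)}<\theta.
\]
Let $F\in\Kn(a,b)$. By Theorem~\ref{thm:rate}, $q\coloneqq\int_0^\infty e^{Ft}\bm1\,dt$ is finite. It has positive entries and $Fq=-\bm1$. Put $q_0\coloneqq n/m$ and $q_*\coloneqq\max_{j\in N}q_j$. Then
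\begin{equation}\label{eq:inflow}
\sum_{j\in N\setminus\{i\}}F_{ij}q_j\leq mq_i,\quad i\in N_0.
\end{equation}
For $i\in N$ this follows from $(Fq)_i<0$, and for $i=0$ from $-\bm1\T Fq=n$.

For $i\in N_0$ and $\tau\geq0$, define
\[
h_i(\tau)\coloneqq\min\Big\{1,\ \frac1a\sum_{j\in N:\,q_j>e^\tau q_i}F_{ij}\Big\}.
\]
The left side of \eqref{eq:h} for $h_i$ is at most $a^{-1}\sum_{j\in N:\,q_j>q_i}F_{ij}q_j/q_i$, which is at most $m/a=e\theta$ by \eqref{eq:inflow}. So Lemma~\ref{lem:cover} applies to each $h_i$. Note that $h_i\equiv0$ if $q_i=q_*$, so at most $n$ of these functions are nonzero.

For $\log q_0\leq\tau<\log q_*$, the set $S\coloneqq\{j\in N:q_j>e^\tau\}$ is nonempty, and $N_0\setminus S=\{i\in N_0:q_i\leq e^\tau\}$. Since $\kappa(F)\geq a$, we have $\sum_{i\in N_0\setminus S}h_i(\tau-\log q_i)\geq1$. As $G$ is increasing and subadditive,
\[
\sum_{i\in N_0:\,q_i\leq e^\tau}G\big(h_i(\tau-\log q_i)\big)\geq G(1).
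\]
Integrating over $\tau$ gives $G(1)\log(q_*/q_0)\leq n(\theta+4\epsilon^2)$, which also holds trivially if $q_*\leq q_0$. Hence $q_*\leq(n/m)e^{n\theta'}$.

Finally, $Fq\leq-q/q_*$ implies $e^{Ft}q\leq e^{-t/q_*}q$. Since $e^{Ft}$ is nonnegative and $q$ is positive, $1/q_*$ is a decay rate, and so is the number $(m/n)e^{-n\theta'}\leq1/q_*$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:converse}}
Assume 1), fix $F\in\F$, and take $f\equiv F$. The vector $q\coloneqq\int_0^\infty e^{Ft}\bm1\,dt$ is nonnegative and satisfies $Fq=-\bm1$ and $|q|_1\leq n\gamma/\lambda$. Let $S\subset N$ be nonempty. Dropping the nonpositive terms with $j\notin S$ gives
\[
1\leq-\sum_{i\in S}\sum_{j\in N}F_{ij}q_j\leq\sum_{j\in S}q_j\sum_{i\in N_0\setminus S}F_{ij}.
\]
Hence $\kappa(F)\geq\lambda/(n\gamma)$, which proves 2).

If 2) holds, then 3) holds with $a\coloneqq\inf_{F\in\F}\kappa(F)$ and $b\coloneqq\sup_{F\in\F}\max_j|F_{jj}|$. Theorem~\ref{thm:rate} shows that 3) implies 4), and Proposition~\ref{prop:lyap} shows that 4) implies 1).
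\qed

\subsubsection{Proof of Theorem~\ref{thm:linear}}
\emph{Part i).}
With $w$ from Lemma~\ref{lem:mu}, we have $v_i=w_{\ell(i)}$ for all $i\in N_0$. Fix $F\in\F$ and $j\in N$, and write $k\coloneqq\ell(j)$, $d\coloneqq d_j^\ell(F)$, and $u\coloneqq u_j^\ell(F)$. Arcs within a layer contribute nothing to \eqref{eq:vF}. By the monotonicity of $w$, \eqref{eq:layer}, and \eqref{eq:w},
\begin{align*}
(v\T F)_j&\leq u(w_1-w_k)-d(w_k-w_{k+1})\\
&\leq\frac da\big(b(w_1-w_k)-a(w_k-w_{k+1})\big)\\
&=-\frac da\lambda w_k\leq-\lambda v_j.
\end{align*}

\emph{Part ii).}
Sufficiency is part i). Conversely, let $(\lambda,v)$ solve \eqref{eq:P}. Let $\omega_1>\dots>\omega_r$ be the distinct entries of $v$, put $\omega_{r+1}\coloneqq0$, and define $\ell$ by $v_j=\omega_{\ell(j)}$. With $\epsilon\coloneqq\min_k(\omega_k-\omega_{k+1})>0$, identity \eqref{eq:vF} gives
\[
-\lambda v_j\geq(v\T F)_j\geq\epsilon\,u_j^\ell(F)-v_j\,d_j^\ell(F)
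\]
for all $j\in N$ and $F\in\F$. Hence $d_j^\ell(F)\geq\lambda$ and $u_j^\ell(F)\leq(\omega_1/\epsilon)d_j^\ell(F)$. This is \eqref{eq:layer} with $a\coloneqq\lambda$ and $b\coloneqq\lambda\omega_1/\epsilon$.

\emph{Part iii).}
Suppose the procedure ends with $B=N_0$, and let $\ell$ number the sets it found in reverse order. Consider the round in which $j\in R(B)$. Then $d_j^\ell=\beta_j$, and this function has a positive infimum over $\F$ because $j$ is unmarked. The nodes $i$ with $\ell(i)<\ell(j)$ are those outside $B\cup R(B)$. No arc leads from $j$ to such a node, since otherwise $j$ would reach a marked node. Hence $u_j^\ell\leq c_jd_j^\ell$ on $\F$ for some $c_j>0$. So \eqref{eq:layer} holds with $a\coloneqq\min_j\inf_{\F}d_j^\ell$ and $b\coloneqq a\max_jc_j$.

Conversely, assume \eqref{eq:layer} for some $\ell$, and let $B\subsetneq N_0$ contain $0$. Let $k$ be the largest value of $\ell$ on $N\setminus B$, and put $S\coloneqq\{j\in N\setminus B:\ell(j)=k\}$. Every $i$ with $\ell(i)>k$ lies in $B$. Thus $\beta_j\geq d_j^\ell\geq a$ on $\F$ for $j\in S$, and no node of $S$ is marked. If $j\in S$ and $i\in N\setminus(B\cup S)$, then $\ell(i)<k$, and therefore
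\[
F_{ij}\leq u_j^\ell(F)\leq\frac ba\beta_j(F),\quad F\in\F.
\]
So no arc leaves $S$, and $\emptyset\neq S\subset R(B)$. The procedure can therefore stop only at $B=N_0$.
\qed

\end{document}
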